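# Unbiased Estimation of Polynomially Parameterized Regressions in White Noise: A Necessary and Sufficient Linearizability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regression $dy=\Omega(t)\Theta(\theta)dt+\nu\,dw$ with a polynomial map $\Theta:\mathbb R^q\to\mathbb R^p$, a bounded deterministic finitely exciting regressor, and white Gaussian noise of known intensity. We determine when it reduces to a linear regression in $\theta$ with a deterministic scalar regressor and a zero-mean perturbation. First moments are required to be finite for virtual parameters in a set whose convex hull $W$ is open and semialgebraic. The reduction exists if and only if $\Theta$ properly embeds into $W+i\mathbb R^p$ the union of those components of $\{\zeta\in\mathbb C^q:\operatorname{Re}\Theta(\zeta)\in W\}$ that meet the parameter domain. If this condition holds, a gradient law drives the mean parameter error to zero exponentially and elementwise monotonically, at every noise level. If it fails, every estimator obeys a quantitative lower bound on its bias. A rational inverse of $\Theta$, on which the noise-free linearization rests, is neither necessary nor sufficient. An unbiased estimate with finite variance exists exactly when $\Theta$ has a polynomial left inverse. The condition is worked out for academic examples and a 2-DOF manipulator.

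## 1. Introduction

Models of physical systems are often linear in virtual parameters $\Theta(\theta)$ that depend polynomially on fewer physical parameters $\theta$. Dynamic regressor extension and mixing (DREM) [2] allows $\theta$ to be estimated directly when $\Theta$ satisfies a monotonicity condition [18], [19].

Glushchenko and Lastochkin [9] replaced that condition by *linearizability*. Given a rational inverse of $q$ selected entries of $\Theta$, they clear denominators and obtain a regression $\mathcal Y=\mathcal M\theta$ with a scalar regressor. Under finite excitation, a gradient law then converges exponentially, and each parameter error is monotone.

Their result assumes exact measurements. For a linear parameterization, both properties survive zero-mean output noise as properties of the mean error. For a nonlinear one, three problems appear.

- **N1.** With white output noise, the law of [9] converges to a rational function of a Gaussian vector. In both examples of [9], the first entry of this limit is a ratio of Gaussian variables and has no mean.
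- **N2.** Finite excitation may supply only a finite amount of information, so a bias cannot be expected to fade with time.
- **N3.** The noise-free theory does not indicate whether a different law could remove the bias, or which property of $\Theta$ would allow it.

Existing robustness results address other questions, such as boundedness under bounded disturbances [19] and asymptotically exact estimation in perturbed linear regressions [10].

The closest earlier work is statistical. Unbiased estimation of a function of an unconstrained Gaussian mean amounts to inverting the Weierstrass transform [11], [15], [21]. Andrews and Armstrong [1] obtained an unbiased estimate of a ratio of means when the sign of the denominator is known; see also [4]. The case $p=q$ below is close to this theory. Impossibility results and the cost of bias reduction are treated in [7], [17]. Complex-analytic and algebraic methods for constrained exponential families go back to Linnik, Kagan and Palamodov [13], [16]. To our knowledge, these works give no existence criterion for general polynomial maps with $p>q$. There the mean is confined to a variety, and the inverse is prescribed only on some of its sheets.

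This paper gives such a criterion, for deterministic regressors, white Gaussian noise and the moment requirement FC2 below. Theorem 1 shows that one geometric condition separates an exact linearization in the mean from an unavoidable bias. The condition depends on neither the regressor nor the noise level. The main step is an extension theorem with polynomial bounds from selected sheets of a variety (Proposition 1). One consequence is that overparameterization can make unbiased estimation possible where it was not before (Corollary 4).

**Notation and Definitions.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\nabla$ for the Jacobian. Polynomials are also evaluated at complex points, and $\mathsf T$ denotes transposition without conjugation. A set is *semialgebraic* if it is a finite Boolean combination of real polynomial inequalities. A function is semialgebraic if its graph is. We abbreviate plurisubharmonic to psh.

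***Definition.*** *A regressor $\Omega(t)\in\mathbb R^{n\times p}$ is finitely exciting ($\Omega\in\mathrm{FE}$) if $\int_0^{t_e}\Omega^{\mathsf T}\Omega\,dt\succ0$ for some $t_e>0$.*

We use four standard facts.

- **F1** (polynomial growth [5]). Let $u$ and $R\ge2$ be semialgebraic functions on the same set, with $u$ bounded on each set $\{R\le s\}$. Then $|u|\le R^N$ for some integer $N$. Indeed, $\sup_{R\le s}|u|$ is a nondecreasing semialgebraic function of $s$.
- **F2** (Hörmander [12, Theorem 4.4.2]). Let $\varphi$ be psh on a pseudoconvex open set. If $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$, then $\bar\partial u=\omega$ has a solution with $\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}<\infty$.
- **F3** (Skoda [20]). Let $\varphi$ be psh and $m=(m_1,\dots,m_k)$ holomorphic on a pseudoconvex open subset of $\mathbb C^q$, and put $c=4\min\{q,k-1\}$. If $\int|m|^{-c-2}e^{-\varphi}<\infty$, then $\sum a_jm_j=1$ for some holomorphic $a$ with $\int|a|^2|m|^{-c}e^{-\varphi}<\infty$.
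- **F4** (two-constants theorem [14]). Let $O\subset\mathbb C^q$ be a bounded domain, $K\subset O$ a compact set and $D_0\subset O\cap\mathbb R^q$ a closed real ball. There is $\kappa\in(0,1)$ such that every bounded holomorphic map $u$ on $O$ satisfies $\sup_K|u|\le(\sup_{D_0}|u|)^\kappa(\sup_O|u|)^{1-\kappa}$.

## 2. Problem Statement

The measurements obey

$$dy(t)=\Omega(t)\mu\,dt+\nu\,dw(t),\qquad \mu=\Theta(\theta),\quad\theta\in D_\theta .\tag{1}$$

Here $w$ is a standard Wiener process in $\mathbb R^n$ and $\nu>0$ is known. The map $\Theta:\mathbb R^q\to\mathbb R^p$, $p\ge q$, is a known polynomial, and $D_\theta$ is a known nonempty open set. We write $\mathbb E_\mu$ for expectation under (1) with an arbitrary $\mu\in\mathbb R^p$, and $\mathbb E_\theta$ when $\mu=\Theta(\theta)$.

An *estimate* at time $t$ is any measurable function of $y|_{[0,t]}$ and, possibly, of independent random variables. It may depend on $\Omega$ and $\nu$ in any way. It must be integrable for every $\mu$ in a given set $D_\mu\supset\Theta(D_\theta)$.

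The first goal is a *linear regression in the mean*. This is an estimate $\mathcal Y(t)$ together with a deterministic scalar $\mathcal M(t)$ such that

$$\mathbb E_\theta\mathcal Y(t)=\mathcal M(t)\theta\quad\forall\theta\in D_\theta,\qquad \mathcal M(t)>0\quad\forall t\ge t_e .\tag{2}$$

The second goal is an estimation law whose error $\tilde\theta=\hat\theta-\theta$ satisfies, for all $\mu\in D_\mu$ and $\theta\in D_\theta$,

$$\sup_{t\ge0}\mathbb E_\mu|\hat\theta(t)|<\infty,\tag{3a}$$

$$\lim_{t\to\infty}\mathbb E_\theta\tilde\theta(t)=0\quad(\exp),\tag{3b}$$

$$|\mathbb E_\theta\tilde\theta_i(t_a)|\le|\mathbb E_\theta\tilde\theta_i(t_b)|\qquad\forall t_a\ge t_b,\quad i=1,\dots,q.\tag{3c}$$

Here (exp) denotes an exponential rate. Goals (3b) and (3c) are those of [9], imposed on the mean. Almost sure convergence to $\theta$ cannot be required, because for a square-integrable regressor the laws of the whole record are mutually absolutely continuous.

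The standing conditions are as follows.

- **FC1.** The regressor is deterministic, measurable and bounded, and $\Omega\in\mathrm{FE}$.
- **FC2.** The convex hull $W=\operatorname{conv}D_\mu$ is open and semialgebraic.

For every $\Theta$, FC2 holds when $D_\mu$ is an open semialgebraic neighbourhood of $\Theta(D_\theta)$. This choice asks that the mean still exist under small errors in the model $\Theta$.

Often no such allowance is needed. For semialgebraic $D_\theta$, the minimal choice $D_\mu=\Theta(D_\theta)$ satisfies FC2 whenever no function $c^{\mathsf T}\Theta$, $c\ne0$, attains its maximum over $D_\theta$. This follows from the supporting hyperplane theorem. It covers square maps with nonsingular Jacobian. By the maximum principle for harmonic functions, it also covers multi-affine maps with $1,\Theta_1,\dots,\Theta_p$ linearly independent.

## 3. Main Result

Let $\mathbb T=W+i\mathbb R^p$. Let $\widehat D$ be the union of those connected components of

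$$\Theta^{-1}(\mathbb T)=\{\zeta\in\mathbb C^q:\operatorname{Re}\Theta(\zeta)\in W\}$$

that meet $D_\theta$. The set $\widehat D$ is open and semialgebraic.

***Condition L.***

- **L1.** *$\Theta$ is injective on $\widehat D$.*
- **L2.** *$\operatorname{rank}\nabla\Theta=q$ on $\widehat D$.*
- **L3.** *There is no sequence $\zeta_j\in\widehat D$ such that $|\zeta_j|\to\infty$ and $\Theta(\zeta_j)$ converges to a point of $\mathbb T$.*

Since $\widehat D$ is closed in $\Theta^{-1}(\mathbb T)$, L3 says that $\Theta:\widehat D\to\mathbb T$ is proper. For semialgebraic data with algebraic coefficients, Condition L can be decided by cylindrical decomposition and quantifier elimination [5].

**Example.** Let $\Theta=\theta^3+\theta$, let $D_\theta$ be an interval, and take $D_\mu=\Theta(D_\theta)$. The critical points $\pm i/\sqrt3$ have purely imaginary images. If $0\in D_\theta$, then $\widehat D$ contains the imaginary axis, and L2 fails. If $0\notin D_\theta$, the simply connected set $\mathbb T$ contains no critical value. Then $\Theta$ maps $\widehat D$ biholomorphically onto $\mathbb T$, and Condition L holds although the inverse is not rational. ▼

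To measure growth on $\mathbb T$, put

$$\rho(z)=\max\{2+|z|,\ 1/\operatorname{dist}(z,\partial\mathbb T)\},$$

with the second entry omitted if $W=\mathbb R^p$. This function is semialgebraic and has compact sublevel sets. Its logarithm is psh because $\mathbb T$ is convex. Moreover,

$$|z'-z|\le\frac1{2\rho(z)}\quad\Longrightarrow\quad z'\in\mathbb T,\quad \tfrac12\rho(z)\le\rho(z')\le2\rho(z).\tag{4}$$

We write $a\lesssim b$ if $a\le\rho^Nb$ for some $N$, and call $h$ *tempered* if $|h|\lesssim1$. By (4) and the mean value inequality, a holomorphic $h$ with $\int_{\mathbb T}|h|^2\rho^{-N}<\infty$ is tempered.

***Proposition 1.*** *If FC2 and Condition L hold, there is a tempered holomorphic map $h:\mathbb T\to\mathbb C^q$ with $h(\Theta(\zeta))=\zeta$ on $\widehat D$.*

The proof combines a quantitative holomorphic retraction, in the spirit of Docquier and Grauert [6], with the $\bar\partial$ method of interpolation [3], [12]. That method requires data near the whole zero set of the defining polynomials. Here data are available only on some sheets, and the remaining sheets may cross them. We handle the crossings by induction on dimension.

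*Proof.* **Step 1: a left inverse near $Y=\Theta(\widehat D)$.** Put $R=\rho\circ\Theta$. By L3, $\log R$ is a psh exhaustion of $\widehat D$, so $\widehat D$ is pseudoconvex.

Let $\mathcal L_I$ run over the matrices that select $q$ of the $p$ coordinates, and put $m_I=\det(\mathcal L_I\nabla\Theta)$. By L2 and F1, the functions $|\zeta|$, $1/\operatorname{dist}(\zeta,\partial\widehat D)$, $|m|$ and $1/|m|$ are bounded by a power of $R$. An injective immersion is bi-Lipschitz on compact sets, so F1 also gives

$$|\zeta-\zeta'|\le\max\{R(\zeta),R(\zeta')\}^{N_0}\,|\Theta(\zeta)-\Theta(\zeta')|.\tag{5}$$

If $p=q$, then $Y$ is open and closed in $\mathbb T$, and $h=(\Theta|_{\widehat D})^{-1}$ is the required map. Assume from now on that $p>q$.

Apply F3 with $\varphi=N\log R$ and $N$ large to obtain $\sum a_Im_I=1$. The holomorphic matrix

$$B=\sum_Ia_I\operatorname{adj}(\mathcal L_I\nabla\Theta)\mathcal L_I$$

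then satisfies $B\nabla\Theta=I_q$. For large $N'$, the ball of radius $R(\zeta)^{-N'}$ about $\zeta$ lies in $\widehat D$, and by (4) the values of $R$ on it are within a factor of two of $R(\zeta)$. The mean value and Cauchy inequalities therefore bound $B$ and its first derivatives by a power of $R$.

Put $\Phi(\zeta,z)=B(\zeta)(\Theta(\zeta)-z)$. For $\zeta_0\in\widehat D$ write $R_0=R(\zeta_0)$. There is $N_1$, independent of $\zeta_0$, such that

$$\|\nabla_\zeta\Phi-I_q\|\le\tfrac12,\qquad\|B\|\le R_0^{N_1}$$

whenever $|\zeta-\zeta_0|\le R_0^{-N_1}$ and $|z-\Theta(\zeta_0)|\le R_0^{-N_1}$.

Let $N_2\ge2N_1+3$ and $|z-\Theta(\zeta_0)|<R_0^{-N_2}$. Then $\zeta\mapsto\zeta-\Phi(\zeta,z)$ is a contraction of the ball $|\zeta-\zeta_0|\le R_0^{-N_1}$ into itself. Its fixed point $g_{\zeta_0}(z)$ is holomorphic in $z$ and lies within $2R_0^{N_1-N_2}$ of $\zeta_0$. It equals $\zeta_0$ at $z=\Theta(\zeta_0)$.

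Suppose that $g_{\zeta_0}$ and $g_{\zeta_1}$ are both defined at $z$, with $R(\zeta_1)\ge R_0$. By (4), $R(\zeta_1)\le2R_0$. Hence (5) gives

$$|g_{\zeta_1}(z)-\zeta_0|\le2R_0^{N_1-N_2}+2(2R_0)^{N_0}R_0^{-N_2}\le R_0^{-N_1},$$

provided that $N_2$ is fixed large enough. Uniqueness of the fixed point gives $g_{\zeta_1}(z)=g_{\zeta_0}(z)$.

The local maps thus define a tempered holomorphic map $g$ on the union $U\subset\mathbb T$ of their domains. The set $U$ is an open semialgebraic neighbourhood of $Y$, and $g\circ\Theta=\mathrm{id}$ on $\widehat D$.

**Step 2: the inductive claim.** For a set $Z$ put $d_Z=\min\{1,\operatorname{dist}(\cdot,Z)\}$, with $d_\emptyset=1$.

*Claim. Let $A\subset\mathbb C^q$ be a complex algebraic set, $Z=\Theta(A\cap\widehat D)$ and $k\ge1$. There is a tempered holomorphic $h$ on $\mathbb T$ with $|h-g|\lesssim d_Z^k$ on $U$.*

The proposition is the case $A=\mathbb C^q$. We use induction on $d=\dim(A\cap\widehat D)$. If $Z$ is empty, take $h=0$.

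Otherwise discard the irreducible components of $A$ that miss $\widehat D$, so that $\dim A=d$. The Zariski closure $V$ of $\Theta(A)$ has dimension at most $d$. Write $V=\{f=0\}$, where $f$ is a vector of polynomials.

Let $A_1$ be the union of the singular locus of $A$, its components of dimension less than $d$, and $A\cap\Theta^{-1}(\operatorname{Sing}V)$. Since $\Theta$ embeds $\widehat D$, we have $\dim(A_1\cap\widehat D)<d$. Put $Z_1=\Theta(A_1\cap\widehat D)$. By properness, $Z$ and $Z_1$ are closed in $\mathbb T$.

Near a point of $(A\setminus A_1)\cap\widehat D$, the map $\Theta$ immerses a $d$-dimensional manifold into a smooth part of $V$. Hence $Z\setminus Z_1$ is open in $V$. The set

$$F=(\mathbb T\setminus U)\cup\big((V\cap\mathbb T)\setminus(Z\setminus Z_1)\big)$$

is therefore closed in $\mathbb T$ and semialgebraic. It satisfies $F\cap Z=Z_1$ and $V\cap\mathbb T\subset Z\cup F$.

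**Step 3: separating the sheets.** On $\mathbb T\setminus Z_1$ define

$$\tau=\frac{d_Z}{d_Z+d_F},\qquad\chi=\min\{1,\max\{0,2-3\tau\}\}.$$

Almost everywhere, $|\nabla\chi|\le3/(d_Z+d_F)$, and $\nabla\chi$ vanishes outside $E=\{1/3\le\tau\le2/3\}$. The set $E$ is closed in $\mathbb T\setminus Z_1$ and misses $V$. The function $\rho/d_{Z_1}$ has compact sublevel sets in $\mathbb T\setminus Z_1$. By F1, there is $N_3\ge1$ with

$$d_{Z_1}^{N_3}\lesssim d_Z+d_F\quad\text{on }\mathbb T\setminus Z_1,\qquad d_{Z_1}^{N_3}\lesssim|f|\quad\text{on }E.\tag{6}$$

The induction hypothesis gives a tempered holomorphic $h_1$ with

$$|g-h_1|\lesssim d_{Z_1}^{N_3(k+p+1)}\quad\text{on }U.\tag{7}$$

Set $v=\chi\,(g-h_1)$ on $U\setminus Z_1$ and $v=0$ elsewhere in $\mathbb T$. This map is continuous and vanishes near $\mathbb T\setminus U$. By (6) and (7), its gradient is bounded near each point of $Z_1$, so it is locally Lipschitz on $\mathbb T$. The same estimates give

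$$|\bar\partial v|=|g-h_1|\,|\bar\partial\chi|\lesssim|f|^{k+p}\quad\text{almost everywhere}.$$

Apply F2 to each component, with $\varphi=2(k+p)\log|f|+N\log\rho$ and $N$ large. We obtain $u$ with

$$\bar\partial u=\bar\partial v,\qquad\int_{\mathbb T}|u|^2|f|^{-2(k+p)}\rho^{-N-4}<\infty.\tag{8}$$

The map $h=h_1+v-u$ is holomorphic. It is tempered because $h_1$, $v$ and $f$ are tempered and (8) holds.

**Step 4: the order of contact.** By F1, there is $N_4\ge1$ with $d_Z+d_{\mathbb C^p\setminus U}\ge\rho^{-N_4}$ on $\mathbb T$. Take $z\in U\setminus Z$ and put $r=d_Z(z)$. If $r>\frac12\rho(z)^{-N_4}$, the claimed estimate follows from the temperedness of $h$ and $g$.

Otherwise the open ball $\mathcal B$ of radius $r$ about $z$ lies in $U$, and (4) applies on it. Almost everywhere on $\mathcal B$,

$$h-g=-(1-\chi)(g-h_1)-u.$$

Where $\chi<1$ we have $d_Z+d_F\le3d_Z\le6r$. By (6) and (7), the first term is therefore $\lesssim r^k$. Since $f$ vanishes on $Z$, we have $|f|\lesssim r$ on $\mathcal B$, and (8) gives $\int_{\mathcal B}|u|^2\lesssim r^{2(k+p)}$.

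The volume of $\mathcal B$ is proportional to $r^{2p}$, so the mean value inequality for $h-g$ yields $|h(z)-g(z)|\lesssim r^k$. Points of $Z$ follow by continuity, since $Z$ is nowhere dense. ∎

We now build the estimation law. We use the dynamic extension of [9], with $\sigma>0$, zero initial conditions and one additional filter:

$$d\bar y=e^{-\sigma t}\Omega^{\mathsf T}dy,\qquad\dot{\bar\Omega}=e^{-\sigma t}\Omega^{\mathsf T}\Omega,\qquad\dot\Gamma=e^{-2\sigma t}\Omega^{\mathsf T}\Omega.\tag{9}$$

By FC1, $\Delta=\det\bar\Omega$ is bounded, and $\Delta(t)\ge\Delta(t_e)>0$ for $t\ge t_e$. Whenever $\Delta>0$,

$$X=\bar\Omega^{-1}\bar y\sim\mathcal N(\mu,\Sigma),\qquad\Sigma=\nu^2\bar\Omega^{-1}\Gamma\bar\Omega^{-1}\succ0,\qquad\|\Sigma\|\le C/\Delta.\tag{10}$$

The last bound holds because $\Gamma\preceq\bar\Omega$ and $\bar\Omega$ is bounded.

The mixing step is the classical inverse Weierstrass transform [11]. For $a\in W$ and $x\in\mathbb R^p$, put

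$$\mathcal H_\Sigma(x)=\operatorname{Re}\int_{\mathbb R^p}h(a+ib)\,\frac{\exp\{\frac12(a+ib-x)^{\mathsf T}\Sigma^{-1}(a+ib-x)\}}{\sqrt{\det(2\pi\Sigma)}}\,db.\tag{11}$$

***Proposition 2.*** *Let $h$ be holomorphic on $\mathbb T$ with $|h|\le\rho^N$, and put $\ell=N+p$. Then (11) is finite for every $x$ and does not depend on $a$. If $\mu\in W$ and $X\sim\mathcal N(\mu,\Sigma)$, then*

$$\mathbb E\,\mathcal H_\Sigma(X)=\operatorname{Re}h(\mu),\qquad\mathbb E|\mathcal H_\Sigma(X)|\le C_\mu(1+\|\Sigma\|)^\ell,$$

*where $C_\mu$ does not depend on $\Sigma$.*

*Proof.* The integrand and its derivatives have Gaussian decay in $b$, locally uniformly in $a$. It is holomorphic in $a+ib$, so its derivative in $a_j$ equals $-i$ times its derivative in $b_j$ and integrates to zero. Hence we may take $a=\mu$.

Substitute $b=\Sigma^{1/2}\xi$ and $x=\mu+\Sigma^{1/2}\eta$, and put $\Psi(\xi)=h(\mu+i\Sigma^{1/2}\xi)e^{-|\xi|^2/2}$. Then

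$$\mathcal H_\Sigma(x)\,\frac{e^{-|\eta|^2/2}}{(2\pi)^{p/2}}=\operatorname{Re}\frac1{(2\pi)^p}\int\Psi(\xi)e^{-i\xi^{\mathsf T}\eta}d\xi.$$

By the Cauchy inequalities, $\Psi$ is a Schwartz function whose Sobolev norm of order $p$ is at most $C_\mu(1+\|\Sigma\|)^\ell$. Up to a constant, this norm bounds the $L^1$ norm of the Fourier transform. By Fourier inversion, the right-hand side integrates over $\eta$ to $\operatorname{Re}\Psi(0)$. ∎

With $h$ from Proposition 1, define

$$\mathcal M=\Delta^\ell,\qquad\mathcal Y=\Delta^\ell\,\mathcal H_\Sigma(X),\tag{12}$$

and set $\mathcal Y=0$ while $\Delta=0$. The estimation law is

$$\dot{\hat\theta}=-\gamma\mathcal M(\mathcal M\hat\theta-\mathcal Y),\qquad\gamma>0,\quad\hat\theta(0)\in\mathbb R^q.\tag{13}$$

For the converse, we show that a failure of Condition L excludes even approximate left inverses.

***Proposition 3.*** *Suppose that FC2 holds and Condition L fails. There are a compact set $K\subset\widehat D$ and $c>0$ such that, for every holomorphic $h:\mathbb T\to\mathbb C^q$, the map $\mathcal E(\zeta)=h(\Theta(\zeta))-\zeta$ satisfies $\max_K|\mathcal E|\ge c$.*

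*Proof.* If L1 fails, take $\zeta\ne\zeta'$ in $\widehat D$ with the same image. Then $\mathcal E(\zeta)-\mathcal E(\zeta')=\zeta'-\zeta$, and $K=\{\zeta,\zeta'\}$ works.

If L2 fails, take $\zeta\in\widehat D$ and $v\ne0$ with $\nabla\Theta(\zeta)v=0$. Then $\nabla\mathcal E(\zeta)v=-v$. By the Cauchy inequality, a small closed ball about $\zeta$ works.

If L3 fails, curve selection [5] gives a semialgebraic curve $\zeta(s)\in\widehat D$ with $|\zeta(s)|\to\infty$ and $\Theta(\zeta(s))\to z_0\in\mathbb T$ as $s\downarrow0$. By Puiseux's theorem, after replacing $s$ by a power of $s$, the curve is a convergent Laurent series. It has a coefficient $\zeta_{-j}\ne0$ with $j\ge1$.

The meromorphic map $\Theta(\zeta(s))$ has a finite limit along the positive axis, so it is holomorphic at $0$. It sends a disc $|s|\le s_0$ into $\mathbb T$. The punctured disc is connected, so $\zeta$ sends it into $\widehat D$. Since $h(\Theta(\zeta(s)))$ is holomorphic on the whole disc,

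$$\frac1{2\pi i}\oint_{|s|=s_0}\mathcal E(\zeta(s))s^{j-1}ds=-\zeta_{-j}.$$

Take $K=\{\zeta(s):|s|=s_0\}$. ∎

Together with the identity theorem, Propositions 1 and 3 give a convenient test:

$$\text{Condition L}\iff h\circ\Theta=\mathrm{id}\text{ on }D_\theta\text{ for some holomorphic }h\text{ on }\mathbb T.\tag{14}$$

Let $J_t=\nu^{-2}\int_0^t\Omega^{\mathsf T}\Omega\,ds$ denote the information matrix.

***Theorem 1.*** *Let FC1 and FC2 hold. A regression (2) exists if and only if Condition L holds. More precisely:*

*(i) If Condition L holds, the signals (12) satisfy (2), and the law (13) achieves (3a)–(3c). The map $h$ and the exponent $\ell$ do not depend on $\Omega$ or $\nu$.*

*(ii) If Condition L fails, there are points $\mu^1,\dots,\mu^s\in D_\mu$, a compact set $D_0\subset D_\theta$ and $C>0$, depending only on $\Theta$, $D_\theta$ and $D_\mu$, such that every estimate at every time satisfies*

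$$\max_{\theta\in D_0}|\mathbb E_\theta\tilde\theta(t)|\ge(2+\beta)^{-C}e^{-C\|J_t\|},\qquad\beta=\max_j\mathbb E_{\mu^j}|\hat\theta(t)|.\tag{15}$$

*If, in addition, $\Omega$ is square integrable on $[0,\infty)$, no estimation law satisfies both (3a) and $\mathbb E_\theta\tilde\theta(t)\to0$ for all $\theta\in D_\theta$.*

*Proof.* (i) Propositions 1 and 2 give (2). With (10), they also give

$$\mathbb E_\mu|\mathcal Y(t)|\le C_\mu(\Delta+C)^\ell,\qquad\mu\in W,$$

which is bounded in $t$. Hence $\mathcal Y$ is almost surely locally integrable, and (13) has the solution

$$\hat\theta(t)=e^{-\gamma\int_0^t\mathcal M^2}\hat\theta(0)+\gamma\int_0^te^{-\gamma\int_s^t\mathcal M^2}\mathcal M(s)\mathcal Y(s)\,ds.$$

The function $\mathcal M$ is bounded, and it is bounded away from zero for $t\ge t_e$. This proves (3a). Fubini's theorem and (2) give

$$\mathbb E_\theta\tilde\theta_i(t)=e^{-\gamma\int_0^t\mathcal M^2}\tilde\theta_i(0),$$

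which proves (3b) and (3c).

(ii) Put $S_t=\nu^{-2}\int_0^t\Omega^{\mathsf T}dy$ and

$$L(z)=\exp\{z^{\mathsf T}S_t-\tfrac12z^{\mathsf T}J_tz\},\qquad z\in\mathbb C^p.$$

By the Cameron–Martin formula, $L(\mu)$ is the likelihood ratio with respect to $\mu=0$. Let $a=\sum\lambda_j\mu^j$ be a convex combination of real points. Then

$$\log L(a)=\sum\lambda_j\log L(\mu^j)+\tfrac12\sum\lambda_j(\mu^j-a)^{\mathsf T}J_t(\mu^j-a).$$

Also, $|L(a+ib)|=L(a)e^{b^{\mathsf T}J_tb/2}$. The arithmetic–geometric mean inequality therefore gives

$$|L(a+ib)|\le\exp\Big\{\tfrac12\|J_t\|\big(|b|^2+\max_j|\mu^j-a|^2\big)\Big\}\sum\lambda_jL(\mu^j).\tag{16}$$

By FC2, each compact subset of $W$ lies in a polytope with vertices in $D_\mu$. By (16) and dominated convergence, the map

$$h_t(z)=\mathbb E_{\mu=0}\big[\hat\theta(t)L(z)\big]$$

is holomorphic on $\mathbb T$. The map $\mathcal E_t=h_t\circ\Theta-\mathrm{id}$ equals the bias on $D_\theta$.

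Take $K$ and $c$ from Proposition 3. In each of the finitely many components of $\widehat D$, choose a relatively compact domain containing the corresponding part of $K$ and a closed ball of $D_\theta$. Let $O$ be the union of these domains and $D_0$ the union of the balls. Choose $\mu^1,\dots,\mu^s\in D_\mu$ whose convex hull contains $\operatorname{Re}\Theta(\overline O)$.

By (16), $\sup_O|\mathcal E_t|\le C_1+\beta e^{C_1\|J_t\|}$. Applying F4 in each component and taking the smallest exponent, we obtain

$$c\le\Big(\max_{D_0}|\mathcal E_t|\Big)^\kappa\Big(C_1+\beta e^{C_1\|J_t\|}\Big)^{1-\kappa}.$$

This proves (15). In particular, (2) is impossible, since $\mathcal Y/\mathcal M$ would be unbiased.

Finally, let $\Omega$ be square integrable and let (3a) hold. Then $\|J_t\|$ and $\beta$ are bounded in $t$. The maps $\mathcal E_t$ are uniformly bounded on $O$, and hence equicontinuous on $D_0$. Pointwise convergence to zero would be uniform on $D_0$, contrary to (15). ∎

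The exponential dependence on the information in (15) has the right order, as long as the condition number of $J_t$ stays bounded.

***Theorem 2.*** *Let FC1 hold, let $D_\theta$ be bounded, and let $\Theta$ be injective with Jacobian of rank $q$ on $\overline{D_\theta}$. There are $c,C>0$, depending only on $\Theta$ and $D_\theta$, and for each $t\ge t_e$ an estimate such that*

$$|\hat\theta(t)|\le C,\qquad\sup_{\theta\in D_\theta}|\mathbb E_\theta\tilde\theta(t)|\le Ce^{-c\lambda_{\min}(J_t)}.$$

*Proof.* The map $\Theta$ embeds a real neighbourhood of $\overline{D_\theta}$. Near the compact set $Q=\Theta(\overline{D_\theta})$, the nearest-point projection onto the image is real analytic. Compose it with $\Theta^{-1}$ and complexify. For some $r>0$, this gives a bounded holomorphic $g$ on $\{z:\operatorname{dist}(z,Q)<2r\}$ with $g\circ\Theta=\mathrm{id}$ on $D_\theta$.

Let $X_0=J_t^{-1}S_t\sim\mathcal N(\mu,J_t^{-1})$, and let $\eta\sim\mathcal N(0,J_t^{-1})$ be independent of it. We truncate the imaginary-noise correction that is standard in measurement-error models (cf. [21]). Put $\hat\theta=\operatorname{Re}g(X_0+i\eta)$ if $\operatorname{dist}(X_0,Q)<r$ and $|\eta|<r$, and put $\hat\theta=0$ otherwise.

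Both inequalities hold when $\omega=X_0-\mu+i\eta$ satisfies $|\omega|<r$. The law of $\omega$ is invariant under multiplication by $e^{i\phi}$. By the mean value property, the conditional mean of $g(\mu+\omega)$ on this event is $g(\mu)=\theta$. The bias is therefore at most

$$2\sup|g|\cdot\mathbb P(|\omega|\ge r)\le2^{p+1}\sup|g|\cdot e^{-r^2\lambda_{\min}(J_t)/4}.\qquad∎$$

Four corollaries relate Condition L to algebraic properties of $\Theta$. In the first two, FC1 holds and $t\ge t_e$ is fixed, while FC2 is not needed.

***Corollary 1.*** *Let $r>1$. There is an estimate that is unbiased on $D_\theta$ and has a finite $r$-th moment at some point of $D_\theta$ if and only if $P\circ\Theta=\mathrm{id}$ for a polynomial map $P$.*

*Proof.* Likelihood ratios in (1) have moments of all orders. By Hölder's inequality, such an estimate is integrable for every $\mu\in\mathbb R^p$. Theorem 1 with $D_\mu=\mathbb R^p$ gives Condition L. Proposition 1 then gives an entire left inverse of polynomial growth, which is a polynomial by Liouville's theorem. Conversely, for $h=P$ the choice $a=x$ shows that (11) is a polynomial in $x$, so all its moments are finite. ∎

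The next corollary gives the exact meaning, under noise, of the rational inverse used in [9]. Here all $p$ entries of $\Theta$ may be used.

***Corollary 2.*** *The following are equivalent.*

*(a) There are statistics $\mathcal M\in\mathbb R$ and $\mathcal Y\in\mathbb R^q$, both possibly random and with finite second moments, such that $\mathbb E_\theta(\mathcal Y-\mathcal M\theta)=0$ and $\mathbb E_\theta\mathcal M\not\equiv0$ on $D_\theta$.*

*(b) There are a polynomial $\mathcal G$ and a polynomial vector $\mathcal S$ with $\mathcal S(\Theta(\theta))=\mathcal G(\Theta(\theta))\theta$ and $\mathcal G\circ\Theta\not\equiv0$.*

*Proof.* Given (b), apply (11) to $\mathcal G$ and $\mathcal S$ with $W=\mathbb R^p$.

Given (a), Hölder's inequality and (16) show that the means of $\mathcal M$ and $\mathcal Y$ extend to entire functions $h_{\mathcal M}$ and $h_{\mathcal Y}$. By the identity theorem, $h_{\mathcal Y}(\Theta(\zeta))=h_{\mathcal M}(\Theta(\zeta))\zeta$ on $\mathbb C^q$. Thus the fibre of $\Theta$ through any point of the dense open set $\{h_{\mathcal M}\circ\Theta\ne0\}$ is a single point. A generically injective complex polynomial map is birational onto its image. Taking real or imaginary parts of the resulting identity gives (b). ∎

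Recall that a homogeneous real polynomial $\mathcal G$ is *hyperbolic* with respect to $\mu$ if $\mathcal G(\mu)\ne0$ and $s\mapsto\mathcal G(b+s\mu)$ has only real roots for every real $b$ [8].

***Corollary 3.*** *Let FC2 hold, let $p=q$, and let $\Theta$ have a rational inverse $\mathcal S/\mathcal G$, where $\mathcal G,\mathcal S_1,\dots,\mathcal S_q$ have no common factor. Condition L holds if and only if $\mathcal G$ has no zero in $\mathbb T$. For homogeneous $\mathcal G$, this means that $\mathcal G$ is hyperbolic with respect to every point of $W$.*

*Proof.* If $\mathcal G$ has no zero in $\mathbb T$, use (14) with $h=\mathcal S/\mathcal G$. Conversely, $\Theta(D_\theta)$ has interior points, so any $h$ in (14) satisfies $\mathcal Gh=\mathcal S$ on $\mathbb T$. A zero of $\mathcal G$ in $\mathbb T$ would make all $\mathcal S_j$ vanish on an open piece of a component of $\{\mathcal G=0\}$. They would then share a factor with $\mathcal G$. The last statement follows from

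$$\mathcal G(b+(s_1+is_2)\mu)=(is_2)^{\deg\mathcal G}\,\mathcal G\big(\mu-i(b+s_1\mu)/s_2\big),\qquad s_2\ne0.\qquad∎$$

***Corollary 4.*** *Let $D_\theta$ be bounded, and let a polynomial map $\psi$ be injective with Jacobian of rank $q$ on $\overline{D_\theta}$. Put $\Theta=(\psi,\psi^{\mathsf T}\psi)$, and let $D_\mu$ be the open $\epsilon$-neighbourhood of $\Theta(\overline{D_\theta})$. If $D_\theta$ is semialgebraic and $\epsilon$ is small, then FC2 and Condition L hold.*

*Proof.* FC2 is immediate. Choose a bounded complex neighbourhood $O$ of $\overline{D_\theta}$ such that $\psi$ is an injective immersion on $\overline O$. Let $Q=\operatorname{conv}\Theta(\overline{D_\theta})$.

For $\zeta\in\overline O$ write $\psi(\zeta)=a+ib$, so that $\operatorname{Re}\Theta(\zeta)=(a,|a|^2-|b|^2)$. If this point lies in $Q$, strict convexity of $|\cdot|^2$ forces $b=0$ and $a\in\psi(\overline{D_\theta})$. Hence $\zeta\in\overline{D_\theta}$.

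It follows that $\operatorname{Re}\Theta(\partial O)$ is at a positive distance from $Q$. For $\epsilon$ below this distance, $\widehat D$ misses $\partial O$ and so lies in $O$. This gives L1–L3. ∎

Thus one additional virtual parameter removes the obstruction for every such $\psi$. That parameter must be present in the measured regression and excited as in FC1.

**Remark 1.** The infinite variance forced by Corollary 1 comes from rare events. Fix $t\ge t_e$ and write $\Sigma=\nu^2\Sigma_1$. Taking $a=x$ in (11) gives $\mathcal H_\Sigma(x)=\operatorname{Re}h(x)+O(\nu^2)$, locally uniformly in $x\in W$. As $\nu\to0$, the scaled error $(\mathcal H_\Sigma(X)-\theta)/\nu$ therefore converges in distribution to $\mathcal N(0,H\Sigma_1H^{\mathsf T})$, where $H=\operatorname{Re}\nabla h(\Theta(\theta))$. This is the same limit as for direct substitution of $X$ into $\operatorname{Re}h$.

**Remark 2.** Openness in FC2 cannot be dropped from Theorem 1. Take $\Theta=(\theta^3,\theta^6)$, $D_\theta=(-1,1)$ and $D_\mu=\Theta(D_\theta)$. The functions $e^{c^{\mathsf T}\Theta}$ include, up to positive factors, all Gaussian bumps in the variable $\theta^3$. For every positive continuous $f$ on $[-1,1]$, some finite positive combination of them lies strictly between $f/2$ and $f$. Repeated subtraction gives $2+\theta=\sum\lambda_je^{c_j^{\mathsf T}\Theta}$ with $\lambda_j\ge0$. By monotone convergence,

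$$\sum\lambda_j\exp\{c_j^{\mathsf T}X-\tfrac12c_j^{\mathsf T}\Sigma c_j\}-2$$

is unbiased, although $\nabla\Theta(0)=0$.

## 4. Examples

The examples are treated analytically, and FC1 is assumed throughout.

### 4.1 Academic examples

In the first three examples $D_\mu=\Theta(D_\theta)$, which is open, and $D_\theta$ is semialgebraic. The negative conclusions therefore use integrability only under the nominal model.

**A known sign.** The two polynomial entries of the academic example in [9] are $\Theta=(\theta_1\theta_2+\theta_1^2,\ \theta_1+\theta_2)$. The denominator of the inverse is $z_2$. By Corollary 3, the goals are achievable on the half-plane $\theta_1+\theta_2>0$. On the larger domain $\theta_1+\theta_2\ne0$, which suffices without noise, this two-entry model admits no unbiased estimate.

**Matrix inversion.** Let $\theta=(M,v)$ and $\Theta=(M,Mv)$, where $M$ is a nonsingular matrix of order at least two. The denominator is $\det M$.

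If $M$ is parameterized as a symmetric matrix and known to be positive definite, then $M+iN$ is nonsingular for every real symmetric $N$. The goals are achievable.

If all entries of $M$ are free, take $N=MR$, where the real matrix $R$ has eigenvalue $i$. Then $\det(M+iN)=0$. No unbiased estimate exists on any open parameter set, however small, although the inverse is rational and smooth there.

**Two poles of a transfer function.** Let $\Theta=(\theta_1+\theta_2,\ \theta_1\theta_2)$, with $D_\theta\subset\{\theta_1>\theta_2\}$. Write a point of $D_\theta$ as $\theta_{1,2}=m\pm\delta$. Along the path

$$\zeta_{1,2}(\phi)=m+i\delta\sin\phi\pm\delta\cos\phi,\qquad0\le\phi\le\pi,$$

we have $\operatorname{Re}\Theta=(2m,\ m^2-\delta^2)$, so the path lies in $\widehat D$. Its endpoints are distinct and have the same image. Hence L1 fails, and no open prior set permits an unbiased estimate of the poles.

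**A useful redundant entry.** Let $\Theta=(\theta^3+\theta,\ \theta^2)$, $D_\theta=\mathbb R$ and $D_\mu=\{\mu_2>-1\}$. The map $h=z_1/(1+z_2)$ verifies (14), so the goals are achievable with no prior information on $\theta$. By the example in Section 3, they are not achievable for the model $\theta^3+\theta$ alone under a square-integrable regressor, although that map is strongly monotone.

### 4.2 2-DOF robot manipulator

The manipulator of [9], [18] has link lengths $\theta_1,\theta_2$, masses $\theta_3,\theta_4$ and

$$\Theta=\big(\theta_2^2\theta_4+\theta_1^2(\theta_3+\theta_4),\ \ \theta_1\theta_2\theta_4,\ \ \theta_2^2\theta_4,\ \ \theta_2\theta_4,\ \ \theta_1(\theta_3+\theta_4)\big).$$

Model (1) describes an identification experiment with exactly known motion and a noisy torque sensor that is not used for feedback.

Let $D_\theta$ be the positive orthant, and take $D_\mu=W=\{\mu_1>\mu_3>0,\ \mu_4>0,\ \mu_5>0\}$. A left inverse is

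$$h(z)=\Big(\frac{z_1-z_3}{z_5},\ \ \frac{z_3}{z_4},\ \ \frac{z_5^2}{z_1-z_3}-\frac{z_4^2}{z_3},\ \ \frac{z_4^2}{z_3}\Big).$$

On $\mathbb T$, each denominator has real part at least $\operatorname{dist}(z,\partial\mathbb T)$, so $h$ is holomorphic and tempered. The law (13) therefore achieves (3a)–(3c) for all positive lengths and masses. For the second length, (11) reduces to the ratio estimate of [1]:

$$\mathcal H_{\Sigma,2}(x)=\int_0^\infty(x_3+s\Sigma_{34})\,e^{-sx_4-s^2\Sigma_{44}/2}\,ds.$$

Since $\Theta(0,0,\theta_3,\theta_4)=0$, there is no polynomial left inverse. By Corollary 1, every unbiased estimate of $\theta$ has infinite moments of all orders $r>1$.

Suppose instead that $\theta$ is only known to lie in the dense open set where the Jacobian condition of [9] holds, and take $D_\mu=\Theta(D_\theta)$. Every combination $c^{\mathsf T}\Theta$ with $c\ne0$ is nonzero and linear in the masses, hence unbounded above on this set. Thus $W=\mathbb R^5$ and $\widehat D=\mathbb C^4$, so L1 fails. The prior information that is sufficient without noise does not allow an unbiased estimate.

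## 5. Conclusion

For polynomial parameterizations in white Gaussian noise, under FC1 and FC2, Condition L is necessary and sufficient for a linear regression in the mean with a deterministic scalar regressor. When it holds, exponential convergence and elementwise monotonicity carry over exactly to the mean error. When it fails, the bias of every estimate obeys (15). Polynomial inverses characterize unbiased estimates with finite variance, and rational inverses characterize finite-variance regressions with a random scalar regressor.

The proposed law is not division-free, and in general $h$ comes from an existence argument, although it is explicit in the positive cases of Section 4. Regressors that depend on the noise through feedback are not covered. A criterion for sets $D_\mu$ whose convex hull is not open also remains to be found.
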